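# GHOST CUTS: STATIONARITY FOR THE OPTIMISTIC OBJECTIVE FROM VALUE-GAP ORACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Comparing a training problem with its validation-tilted copy gives a first-order signal for optimistic bilevel learning, the *ghost hypergradient*. Its original convergence theorem assumes a smooth finite-tilt surrogate and proves stationarity only for that surrogate. Recent work reaches the optimistic objective $\Phi$ when $\Phi$ is locally Lipschitz, which a lower-level error bound with exponent $\theta<1$ does not guarantee. We remove both restrictions. For definable problems, ghost hypergradients at tilt $\tau$ converge to $\nabla\Phi$ in $L^p$ at the sharp rate $\tau^{1/(p(1-\theta))-1}$, over the sharp range $1\le p<1/(1-\theta)$. A randomized bisection turns this average statement into reliable cutting planes. The resulting algorithm finds a $(\delta,\varepsilon)$-Goldstein stationary point of $\Phi$ with $\widetilde O(m/(\delta\varepsilon))$ inexact lower-level solves, where $m$ is the outer dimension. The powers of $m$, $\delta$ and $\varepsilon$ do not depend on $\theta$. At fixed accuracy, we show that the optimal dimension exponent for single-tilt methods is $\min\{1,(1-\theta)/\theta\}$. Even with adaptive tilts, a dimension-free guarantee is possible only for $\theta=1$.

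## 1 INTRODUCTION

When training has many minimizers, optimistic bilevel learning scores an outer parameter $\lambda\in\Lambda\subseteq\mathbb R^m$ by the best validation loss among them:

$$\Phi(\lambda)=\min_{w\in S(\lambda)}\mathcal L_{\rm val}(w,\lambda),\qquad S(\lambda)=\arg\min_{w\in\mathcal W(\lambda)}\mathcal L_{\rm tr}(w,\lambda).$$

Anonymous (2027), henceforth the Ghost paper, approaches $\Phi$ through

$$G=\min_w\mathcal L_{\rm tr},\qquad V_\tau=\min_w\{\mathcal L_{\rm tr}+\tau\mathcal L_{\rm val}\},\qquad \Delta_\tau=\frac{V_\tau-G}{\tau}.$$

Its main geometric hypothesis is the error bound

$$\operatorname{dist}(w,S(\lambda))\le\kappa\,\big(\mathcal L_{\rm tr}(w,\lambda)-G(\lambda)\big)^\theta,\qquad 0<\theta\le1.\tag{1}$$

Under (1), it proves that $\Delta_\tau\to\Phi$ uniformly. If $\Delta_\tau$ also has a Lipschitz gradient, its Theorem 5 finds a stationary point of $\Delta_\tau$. It makes no stationarity claim for $\Phi$.

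There are three obstacles to such a claim. Uniformly close functions can have unrelated gradients. The ghost hypergradient $d_\tau$ can be as large as $1/\tau$, so averaging it becomes expensive as the bias shrinks. Finally, $\Phi$ need not be Lipschitz: Section 6 gives an instance with $\Phi(\lambda)=\lambda_+^\theta$.

We overcome these obstacles using definability, which the Ghost paper already assumes. A definable error $\Phi-\Delta_\tau$ changes direction only boundedly often along a line. Its gradient is therefore small outside a set of small volume. The remaining difficulty is that a search for informative gradients is drawn toward steep regions, which is where this exceptional set can lie. We use a randomized bisection whose output is spread no less evenly than the upward variation of the objective. It finds an informative gradient outside the exceptional set with logarithmically many solves.

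**Contributions.**

1. We extend the Ghost paper's value approximation to gradients, with sharp rates in $L^p$ and almost everywhere (Theorem 1).
2. We replace its surrogate stationarity theorem by stationarity for $\Phi$ in $\widetilde O(m/(\delta\varepsilon))$ solves. We allow outer constraints, inexact solves, nonsmooth $\Delta_\tau$ and non-Lipschitz $\Phi$ (Theorem 2).
3. We give an averaged method whose cost is sublinear in $m$ for $\theta>1/2$ and dimension-free for Lipschitz $\Phi$ (Theorem 3).
4. We prove lower bounds that match these dimension exponents for single-tilt methods and exclude dimension-free rates for every $\theta<1$ (Theorem 4).

## 2 RELATED WORK

**Penalty directions and their limits.** The closest work is Yang, Jiang & Yue (2026). For $C^1$ definable losses, a fixed lower feasible set and a locally Lipschitz hyper-objective, they prove that a randomly perturbed penalty iteration has Clarke stationary accumulation points. They bound the bias of the ball-averaged direction by the value error. They also use definability to bound its second moment, which gives Goldstein iteration bounds. Our Theorem 3(i) uses the same kind of bias estimate, and Theorem 1 shares their idea of controlling gradient moments through value errors. Our results cover nonsmooth losses and non-Lipschitz objectives, and Theorem 2 pays only logarithmically for the size of the direction. We do not study almost-sure convergence of an infinite run.

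Schechtman (2024) proves qualitative almost-everywhere gradient consistency for definable families. Theorem 1 supplies sharp rates for value gaps. Kwon et al. (2024) obtain pointwise consistency under smoothness and regularity of the solution path.

**Nonunique lower levels.** Chen et al. (2024), Chen et al. (2025) and Masiha et al. (2025; 2026) reach stationarity of the hyper-objective under smoothness and PL-type conditions that make it Lipschitz. Several of these works count lower-level gradient steps. Like the Ghost paper and Yang et al., we count lower-level solves.

**Goldstein stationarity.** For Lipschitz functions, $O(\delta^{-1}\varepsilon^{-3})$ gradients suffice (Cutkosky et al., 2023). This is optimal for zero-respecting methods in high dimension (Kornowski, 2026). Our Algorithm 2 adapts the online-learning reduction of Cutkosky et al.

Davis et al. (2022) introduced the cutting-plane scheme behind our Algorithm 1. With exact gradients, they obtain $\widetilde O(m\delta^{-1}\varepsilon^{-2})$ for Lipschitz functions. Using deterministic bisection, they obtain $\widetilde O(m\delta^{-1}\varepsilon^{-1})$ for weakly convex functions; see also Kong & Lewis (2024). We reach the latter rate without weak convexity, Lipschitz continuity or access to $\nabla\Phi$. Our lower bounds use information counting in the tradition of Nemirovski & Yudin (1983), and flat regions that hide a random direction as in Kornowski & Shamir (2022).

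## 3 PROBLEM AND STATIONARITY TARGET

Let $\Lambda$ be closed and convex, with normal cone $\mathcal N_\Lambda$ and projection $\Pi_\Lambda$. Write $\mathbb B$ for the closed unit ball. The lower problems are posed for $\lambda$ in a bounded, open, convex, definable set $U$. "Definable" refers to a fixed o-minimal structure.

**Definition 1 (Stationarity for the optimistic objective).** Put

$$\partial_\delta\Phi(\lambda)=\operatorname{conv}\{\nabla\Phi(z):\ z\in U,\ \|z-\lambda\|\le\delta,\ \Phi\text{ is }C^1\text{ near }z\}.$$

A point $\lambda\in\Lambda\cap U$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}\big(0,\partial_\delta\Phi(\lambda)+\mathcal N_\Lambda(\lambda)\big)\le\varepsilon$.

Only true gradients of $\Phi$ enter this definition. For locally Lipschitz $\Phi$ it implies the usual condition of Goldstein (1977), and limit points in $U$ as $\delta,\varepsilon\to0$ are Clarke stationary. It also provides an element of $\partial_\delta\Phi(\lambda)$ whose projected-gradient residual is at most $\varepsilon$, up to arbitrarily small slack, for every stepsize.

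**Oracle convention.** A *ghost call* at $(\lambda,\tau)$, with $\lambda\in U$, solves the base and tilted problems. It returns $\Delta_\tau(\lambda)$ and the scaled adjoint difference $d_\tau(\lambda)$, an element of a conservative field for $\Delta_\tau$. Such a field equals $\{\nabla\Delta_\tau\}$ outside a null set (Bolte & Pauwels, 2021, Theorem 1). A call is *$(\nu,\xi)$-accurate* if its outputs $\widetilde\Delta$ and $\widetilde d$ have errors at most $\nu$ and $\xi$.

## 4 GHOST CUTS AND ALGORITHMS

Throughout, set

$$r=\delta/3,\qquad a=\varepsilon r/10,\qquad C_x=(\Lambda-x)\cap r\mathbb B .$$

For a function $\varphi$ and an interval $I=[t,t']$, write $\varphi[I]=\varphi(t')-\varphi(t)$. Each algorithm uses a single tilt.

### 4.1 Randomized bisection

Suppose a trial step $v$ fails to decrease the value. The following routine looks for a nearby gradient that explains the failure. Its parameters are a radius $\rho$ and a depth $n$.

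**CUT$(x,v)$**

1. Draw $y$ uniformly from $x+\rho\mathbb B$. Put $\varphi(t)=\widetilde\Delta(y+tv)+4at$ and $I=[0,1]$.
2. Repeat $n$ times: split $I$ into halves $I_1,I_2$, and replace $I$ by $I_i$ with probability proportional to $\varphi[I_i]_+$. Endpoint values are reused.
3. Draw $t$ uniformly from $I$ and return $g=\widetilde d(z)$, where $z=y+tv$.

### 4.2 Cutting-plane update

**ALGORITHM 1: GHOST CUTS.** Start from $x=\lambda^0$.

1. Begin a phase with $P=C_x$ and $\mathcal G=\emptyset$.
2. Let $v$ be the centroid of $P$. If $\widetilde\Delta(x+v)\le\widetilde\Delta(x)-2a$, set $x\leftarrow x+v$ and go to step 1.
3. Add $g=\mathrm{CUT}(x,v)$ to $\mathcal G$, and set $P\leftarrow\{v'\in P:\langle g,v'-v\rangle\le0\}$.
4. If some $\bar g\in\operatorname{conv}\mathcal G$ has $\min_{v'\in C_x}\langle\bar g,v'\rangle\ge-8a$, return $\Pi_\Lambda\big(x-\frac{r^2}{8a}\bar g\big)$. Otherwise go to step 2.

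Centroids and volumes are taken in the affine hull of $C_x$.

### 4.3 Averaged update

**ALGORITHM 2: AVERAGED GHOST.** Start from $x=\lambda^0$ and run $T$ phases of the following form.

1. Set $v_1=0$. For $j=1,\dots,J$, draw $s_j\in[0,1]$ and $q_j\in\mathbb B$ uniformly and independently, and set
$$g_j=\Pi_{M\mathbb B}\big(d_\tau(x+s_jv_j+rq_j)\big),\qquad v_{j+1}=\Pi_{C_x}\Big(v_j-\tfrac{r}{M\sqrt J}\,g_j\Big).$$
2. Record $\Pi_\Lambda(x-2r\bar g/\varepsilon)$, where $\bar g=J^{-1}\sum_jg_j$.
3. Draw $j\in\{1,\dots,J\}$ uniformly and set $x\leftarrow x+v_j$. If now $\Delta_\tau(x)>\Delta_\tau(\lambda^0)+3/4$, reset $x\leftarrow\lambda^0$.

Return a uniformly chosen recorded point.

## 5 MAIN THEORY

We state gradient consistency first, then the two stationarity guarantees, and then the lower bounds. The proofs are in Appendices A and B.

**Assumption 1 (Definable finite-tilt regime).** There are $A,B,\beta>0$ and $\bar\tau\in(0,1]$ such that, on $U\times(0,\bar\tau]$:

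- (a) $(\lambda,\tau)\mapsto\Delta_\tau(\lambda)$ is definable;
- (b) $0\le e_\tau:=\Phi-\Delta_\tau\le b_\tau:=A\tau^\beta$;
- (c) $\Delta_\tau$ is $(B/\tau)$-Lipschitz.

This is the Ghost paper's regime, imposed on $\overline U$. Definable data give (a). Suppose (1) holds on a compact tube containing the base and tilted minimizers, and $\mathcal L_{\rm val}$ is $L_w$-Lipschitz in $w$ there. For $\theta<1$, that paper's Corollary 1 gives (b) with

$$\beta=\frac{\theta}{1-\theta},\qquad A=(\kappa L_w)^{1/(1-\theta)}.$$

For $\theta=1$ it gives $\Delta_\tau=\Phi$ when $\tau<1/(\kappa L_w)$, so $\Phi$ is Lipschitz. Part (c) holds when $G$ and all $V_\tau$ are $(B/2)$-Lipschitz, which is automatic for Lipschitz losses on a fixed feasible set. For moving feasible sets, we require the Ghost paper's adjoint bound to be uniform in $\tau$.

The error bound is only one way to obtain (b). If the data are semialgebraic and $\Delta_\tau\to\Phi$ uniformly, then $\sup_Ue_\tau$ is a semialgebraic function of $\tau$ tending to zero. Hence (b) holds for some $\beta$.

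Under Assumption 1, $\Phi$ is definable and bounded. For every $\sigma\in(0,\bar\tau]$,

$$|\Phi(\lambda)-\Phi(\lambda')|\le b_\sigma+B\|\lambda-\lambda'\|/\sigma.\tag{2}$$

**Definition 2 (Oscillation number).** Let $N$ bound the number of monotone pieces of

$$t\mapsto e_\tau(y+tv)\qquad\text{and}\qquad t\mapsto\Delta_\tau(y+tv)+ct,$$

over all segments in $U$, all $\tau\le\bar\tau$ and all $c\in\mathbb R$.

A finite $N$ exists because a definable family of continuous univariate functions has uniformly boundedly many monotone pieces (van den Dries, 1998, Chapter 3).

**Theorem 1 (Ghost hypergradients converge to the optimistic gradient).** *Under Assumption 1, $\Phi\in W^{1,1}(U)$ and the following hold.*

*(i) For every open convex $Q\subseteq U$,*
$$\int_Q\|d_\tau-\nabla\Phi\|\le\tfrac12N\operatorname{Per}(Q)\,b_\tau .$$

*(ii) For $1\le p<1+\beta$, $\ \|d_\tau-\nabla\Phi\|_{L^p(U)}=O\big(\tau^{(1+\beta)/p-1}\big)$.*

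*(iii) For almost every $\lambda$, $\ \|\nabla\Delta_\tau(\lambda)-\nabla\Phi(\lambda)\|=O_\lambda(\tau^\beta)$ as $\tau\downarrow0$.*

*For every $\theta\in(0,1)$, the exponents and the range of $p$ are optimal among problems satisfying (1).*

Thus gradients converge in mean as fast as values converge uniformly. The algorithms also need room to make their queries.

**Assumption 2 (Localization).** The start $\lambda^0$ lies in $\Lambda\cap U$. The set $K=\{\lambda\in\Lambda\cap U:\Phi(\lambda)\le\Phi(\lambda^0)+1\}$ satisfies $K+\bar\delta\mathbb B\subset U$ for some $\bar\delta\in(0,1]$.

This is weaker than the Ghost paper's condition $\Lambda+\bar\delta\mathbb B\subseteq U$. Using (2), we shrink $\bar\delta$ so that $\Phi$ varies by at most $1/4$ over distance $\bar\delta$. Let $D>0$ bound $\sup_U\Phi-\inf_U\Phi$, and take $0<\delta\le\bar\delta$ and $0<\varepsilon\le1$.

**Theorem 2 (Stationarity for the optimistic objective).** *Let Assumptions 1–2 hold and let $\zeta\in(0,1)$. Put $k=\lceil1/\beta\rceil$ and*

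$$X=\max\{200,m,N,A,B,D,k,1/\bar\tau,1/a,1/\zeta\}.$$

*Run Algorithm 1 with $\tau=X^{-50k^2}$, $\rho=X^{-15k}$, $n=\lceil65k^2\log_2X\rceil$ and $(a2^{-n-1},\varepsilon/10)$-accurate calls. With probability at least $1-\zeta$, it returns a $(\delta,\varepsilon)$-stationary point of $\Phi$ after*

$$O\Big(\Big(1+\frac{D}{\delta\varepsilon}\Big)\,m\,k^4\log^2X\Big)$$

*ghost calls. The implied constant is absolute.*

The tilt and the solve tolerances are inverse polynomials in $X$. The constants $N$, $A$ and $B$ enter the count only through a logarithm. If $\nabla\Phi$ happens to be Lipschitz, taking $\delta\asymp\varepsilon$ gives ordinary stationarity of $\Phi$ in $\widetilde O(m\varepsilon^{-2})$ calls. This is the accuracy exponent that the Ghost paper obtains for its smooth surrogate.

**Theorem 3 (Sublinear and dimension-free rates).** *Let Assumptions 1–2 hold and let calls be exact. Choose either*

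*(i) $\tau=\min\{\bar\tau,(\varepsilon r/(40A\sqrt m))^{1/\beta}\}$ and $M=B/\tau$; or*

*(ii) if $\Phi$ is $L$-Lipschitz, $M=L$ and any $\tau\le\bar\tau$ with $b_\tau\le\varepsilon r/(20Nm)$.*

*With $T=\lceil40D/(\varepsilon r)\rceil$ and $J=\lceil(40M/\varepsilon)^2\rceil$, Algorithm 2 returns a $(\delta,\varepsilon)$-stationary point of $\Phi$ with probability at least $3/4$. Its number of calls is*

$$O\Big(\Big(1+\frac D{\delta\varepsilon}\Big)\Big(1+\frac{M^2}{\varepsilon^2}\Big)\Big).$$

At fixed accuracy, (i) costs $O(m^{1/\beta})=O(m^{(1-\theta)/\theta})$ calls. Case (ii) attains the $O(\delta^{-1}\varepsilon^{-3})$ rate known for exact gradients of $\Phi$, even when $d_\tau$ is unbounded as $\tau\downarrow0$. Its proof uses only $b_\tau\to0$, with no rate. In the setting of Yang et al. (2026), this holds whenever $\Phi$ is continuous, by their Proposition 2.3.

**Theorem 4 (The dimension dependence is necessary).** *Fix $\theta\in(0,1)$ and $\delta,\varepsilon\in(0,1/4]$. For all large $m$ there is a finite family of semialgebraic problems with a scalar lower variable that satisfy (1) and Assumptions 1–2 with*

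$$\kappa=10,\quad L_w=1,\quad B=7,\quad D=14,\quad\bar\tau=1,\quad N\le m^{O_\theta(1)},$$

*and have the following property. Suppose a randomized algorithm makes at most $T$ exact ghost calls and returns a $(\delta,\varepsilon)$-stationary point with probability at least $1/2$ on every member. Then, for some $c_\theta>0$:*

*(i) if all calls use one tilt fixed in advance, $T\ge c_\theta(m/\log m)^{\min\{1,(1-\theta)/\theta\}}$;*

*(ii) for arbitrary adaptive tilts, $T\ge c_\theta(m/\log m)^{1-\theta}$.*

At fixed small accuracy and polynomial $N$, Theorems 2–4 therefore determine the single-tilt complexity:

$$\widetilde\Theta\big(m^{\min\{1,(1-\theta)/\theta\}}\big).$$

It is essentially linear in $m$ up to quadratic growth, $\theta=1/2$, and sublinear beyond it. By Theorems 3(ii) and 4(ii), the error bound yields a dimension-free guarantee exactly when $\theta=1$.

## 6 EXACT DIAGNOSTICS

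Two closed-form instances prove the optimality claims in Theorem 1. Fix $\theta\in(0,1)$, so that $1+\beta=1/(1-\theta)$.

### 6.1 A non-Lipschitz optimistic objective

Let $U=(-1,1)$, $\mathcal W=[0,1]$, $\mathcal L_{\rm tr}=(\lambda-w^{1/\theta})_+$ and $\mathcal L_{\rm val}=w$. Then $G=0$, $S(\lambda)=[\lambda_+^\theta,1]$ and $\Phi=\lambda_+^\theta$. Subadditivity of $t\mapsto t^\theta$ gives (1) with $\kappa=1$.

The tilted objective is concave on $[0,\lambda_+^\theta]$ and increasing beyond it. Hence $\Delta_\tau=\min\{\lambda_+^\theta,\lambda_+/\tau\}$, which differs from $\Phi$ exactly on $(0,\tau^{1+\beta})$. Substituting $\lambda=\tau^{1+\beta}t$ gives

$$\|d_\tau-\Phi'\|_{L^p}^p=\tau^{1+\beta-p}\int_0^1|1-\theta t^{\theta-1}|^p\,dt .$$

The integral is positive, and it is finite exactly when $p<1+\beta$. So parts (i) and (ii) are sharp.

### 6.2 Pointwise gradient bias

We let the slope in the Ghost paper's sharpness example vary. Take $U=(0,1)$, $\mathcal W=[-3,3]$, $\mathcal L_{\rm tr}=\operatorname{dist}(w,[-1,1])^{1/\theta}$ and $\mathcal L_{\rm val}=-\lambda w$. Then $\Phi=-\lambda$, and the tilted minimizer is $w_\tau=1+(\theta\lambda\tau)^\beta$. Since $\Delta_\tau'=-w_\tau$, the gradient error is $(\theta\lambda\tau)^\beta$ at every $\lambda$. So part (iii) is sharp.

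## 7 CONCLUSION AND LIMITATIONS

Value-gap oracles suffice to reach stationarity of the optimistic objective, even when that objective is not Lipschitz. A flatter training valley does not worsen the $\widetilde O(1/(\delta\varepsilon))$ rate, but it does govern the dependence on dimension.

Our counts concern globally accurate lower-level solves, and they exclude the arithmetic cost of centroids. The factor $\log N$ can grow with the size of the model. The lower bounds concern dimension at fixed accuracy, for oracles that answer on $U$. They do not establish joint optimality in $(m,\delta,\varepsilon)$. For adaptive tilts, the optimal exponent lies between $1-\theta$ and $\min\{1,(1-\theta)/\theta\}$, and we have not determined it.

## A SUPPLEMENTARY PROOFS FOR THE UPPER BOUNDS

We first integrate the approximation error along chords. We then show that bisection avoids the resulting exceptional set, and finally analyze the two algorithms.

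### A.1 Proof of the gradient-consistency theorem

The chord argument is standard in tame geometry (Yomdin & Comte, 2004).

*Part (i).* A definable function on $U$ is $C^1$ outside a relatively closed null set. On each chord of $Q$, the function $e_\tau$ is continuous, piecewise $C^1$, valued in $[0,b_\tau]$, and has at most $N$ monotone pieces. It is therefore absolutely continuous there, with variation at most $Nb_\tau$.

Fix a unit vector $u$. Let $Q_u$ be the projection of $Q$ onto $u^\perp$, and let $\mathbf n$ be the outer normal of $Q$. Fubini's theorem and convexity give

$$\int_Q|\langle\nabla e_\tau,u\rangle|\le Nb_\tau\operatorname{vol}_{m-1}(Q_u)=\frac{Nb_\tau}2\int_{\partial Q}|\langle\mathbf n,u\rangle| .$$

Average over $u$ on the sphere. The identity $\mathbb E|\langle g,u\rangle|=c_m\|g\|$ applies on both sides, and $c_m$ cancels. This proves (i).

Absolute continuity on lines and integrability of the gradient give $e_\tau\in W^{1,1}(U)$, hence $\Phi\in W^{1,1}(U)$. For later use, if $z$ is uniform on a ball of radius $\rho$ inside $U$, then (i) reads

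$$\mathbb E\|\nabla e_\tau(z)\|\le\frac{Nmb_\tau}{2\rho}.\tag{3}$$

*Part (ii).* Put $\tau_j=2^{-j}\tau$ and $h_j=\nabla\Delta_{\tau_{j+1}}-\nabla\Delta_{\tau_j}$. By (i), $\sum_{j\ge0}h_j=\nabla\Phi-\nabla\Delta_\tau$ in $L^1$, and $\|h_j\|_1\le NA\operatorname{Per}(U)\tau_j^\beta$. Assumption 1(c) gives $\|h_j\|_\infty\le3B/\tau_j$. Therefore

$$\|h_j\|_p\le\big(NA\operatorname{Per}(U)\big)^{1/p}(3B)^{1-1/p}\,\tau_j^{(1+\beta)/p-1}.$$

For $p<1+\beta$, summing this geometric series proves (ii).

*Part (iii).* The function $b(\tau)=\sup_Ue_\tau\le A\tau^\beta$ is definable. Near $0$ it either vanishes identically, in which case we are done, or is positive.

The pairs $(\lambda,\tau)$ at which $e_\tau$ is not differentiable form a definable null set. For almost every $\lambda$, its $\tau$-section is null and definable, hence finite. For such $\lambda$, the definable function $\tau\mapsto\|\nabla e_\tau(\lambda)\|/b(\tau)$ is monotone near $0$ and has a limit in $[0,\infty]$. Fatou's lemma along $\tau=1/j$, together with (i), shows that this limit is integrable in $\lambda$. It is thus finite almost everywhere.

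Optimality was shown in Section 6. □

### A.2 A constrained stationarity certificate

**Lemma 1.** *Let $x\in\Lambda$ and $\omega>0$, and suppose $\langle g,v\rangle\ge-\omega r$ for all $v\in C_x$. Then $\hat\lambda=\Pi_\Lambda(x-rg/\omega)$ satisfies $\|\hat\lambda-x\|\le r$ and $\operatorname{dist}(0,g+\mathcal N_\Lambda(\hat\lambda))\le\omega$.*

*Proof.* Put $s=\hat\lambda-x$. Optimality of the projection gives $-g-\omega s/r\in\mathcal N_\Lambda(\hat\lambda)$. Testing this at $x$ yields $\langle g,s\rangle\le-\omega\|s\|^2/r$.

If $\|s\|>r$, then $v=rs/\|s\|$ lies in $C_x$ and has $\langle g,v\rangle<-\omega r$, a contradiction. So $\|s\|\le r$, and the distance in question is at most $\omega\|s\|/r\le\omega$. □

### A.3 Reliability of randomized bisection

Use the parameters of Theorem 2, and introduce a coarser tilt $\sigma=X^{-12k}$ for the analysis only. Since $\beta\ge1/k$,

$$b_\sigma\le X^{-11},\qquad b_\tau\le X^{1-50k}.$$

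Also $1/X\le a\le r\le1$ and $\rho\le r$. Together with (2), these bounds give

$$|\widetilde\Delta-\Phi|\le a/8,\qquad|\Phi(\lambda)-\Phi(\lambda')|\le X^{-11}+X^{1-3k}\le a/4\quad\text{if }\|\lambda-\lambda'\|\le\rho.\tag{4}$$

Call the output of CUT *good* if $\Phi$ is $C^1$ near $z$ and

$$\|g-\nabla\Phi(z)\|\le2a/r,\qquad\langle g,v\rangle\ge-6a,\qquad\|g\|\le B/\tau+1 .$$

**Lemma 2.** *Let $x\in K$, and let $v\in C_x$ fail the test in step 2 of Algorithm 1. Conditionally on the past, $\mathrm{CUT}(x,v)$ is good with probability at least $1-4X^{-9}$.*

*Proof.* All queries lie in $x+2r\mathbb B\subset U$.

*Step 1: the law of the final interval.* The failed test and (4) give

$$\widetilde\Delta(y+v)-\widetilde\Delta(y)>-2a-4\cdot\tfrac a8-2\cdot\tfrac a4=-3a .$$

Hence the increment of $\varphi$ over $[0,1]$ exceeds $a$.

Condition on $y$. Each dyadic point can be queried at only one node of the bisection tree, so we may also fix in advance the value that would be returned there. If $\varphi[I]>0$, then $\varphi[I_1]_++\varphi[I_2]_+\ge\varphi[I]$. The half $I_i$ is therefore chosen with probability at most $\varphi[I_i]_+/\varphi[I]$, and the chosen half again has a positive increment. These ratios telescope along the tree.

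Put $\psi(t)=\Delta_\tau(y+tv)+5at$. For an interval of length $2^{-n}$, the value accuracy gives $\varphi[I]\le\psi[I]$. Consequently

$$\mathbb P(\text{the final interval is }I\mid y)\le\psi[I]_+/a.\tag{5}$$

Given $y$, the variable $t$ has a bounded density, and $y$ itself has a density. So $z$ avoids any fixed null set almost surely. In particular, $\Phi$ and $\Delta_\tau$ are $C^1$ near $z$, and $\|g-\nabla\Delta_\tau(z)\|\le\varepsilon/10=a/r$. This gives the required bound on $\|g\|$.

*Step 2: the directional inequality.* At most $N$ of the dyadic intervals of length $2^{-n}$ fail to lie in a monotone piece of $\psi$. The function $\psi$ is $(rB/\tau+5a)$-Lipschitz. By (5), the probability of ending in one of these intervals is at most

$$N\,\frac{rB/\tau+5a}{a}\,2^{-n}\le X\cdot\frac{X^3}\tau\cdot X^{-65k^2}\le X^{-11}.$$

On any other final interval, $\psi$ is monotone with a positive increment, so $\psi'(t)\ge0$. Then $\langle\nabla\Delta_\tau(z),v\rangle\ge-5a$, and hence $\langle g,v\rangle\ge-6a$.

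*Step 3: agreement with $\nabla\Phi$.* Let $E_y$ be the set of $t\in[0,1]$ at which $\nabla e_\tau(y+tv)$ does not exist or has norm above $a/r$. By (3), Markov's inequality and Fubini's theorem,

$$\mathbb E|E_y|\le\frac ra\cdot\frac{Nmb_\tau}{2\rho}\le X^{4-35k}.$$

Now write $\Delta_\tau=\Delta_\sigma+(e_\sigma-e_\tau)$. Along the segment,

$$\psi[I]_+\le(rB/\sigma+5a)|I|+\operatorname{Var}_I(e_\sigma-e_\tau),$$

and the total variation of $e_\sigma-e_\tau$ is at most $2Nb_\sigma$. Multiply (5) by $|E_y\cap I|/|I|\le1$ and sum over $I$ to obtain

$$\mathbb P(t\in E_y\mid y)\le\frac{rB/\sigma+5a}{a}|E_y|+\frac{2Nb_\sigma}a .$$

The expectation of the right side is at most $X^{3+12k}X^{4-35k}+2X^{-9}\le3X^{-9}$. When $t\notin E_y$, we have $\|g-\nabla\Phi(z)\|\le2a/r$. Adding the failure probabilities of Steps 2 and 3 proves the lemma. □

### A.4 Proof of the stationarity theorem

*Number of phases.* By (4), each accepted step lowers $\Phi$ by at least $a$. All phase centers therefore lie in $K$, and there are at most $1+D/a\le2X^2$ phases.

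*Length of a phase.* Suppose a phase has made $J$ good cuts $g_j$ at centroids $v_j$ without stopping. By the minimax theorem, some $v^*\in C_x$ satisfies $\langle g_j,v^*\rangle<-8a$ for all $j$.

Put $M_0=B/\tau+1$ and $s=a/(rM_0)<1$. Every $v'$ in the set $v^*+s(C_x-v^*)\subseteq C_x$ satisfies

$$\langle g_j,v'\rangle<-8a+2rM_0s=-6a\le\langle g_j,v_j\rangle .$$

This set thus survives all $J$ cuts, and its volume is at least $s^m\operatorname{vol}(C_x)$. The strict inequality also shows that each $\langle g_j,\cdot\rangle$ is nonconstant on $C_x$.

By Grünbaum (1960), a halfspace whose boundary passes through the centroid of a convex body keeps at most a fraction $1-1/e$ of its volume. So $s^m\le(1-1/e)^J$. Since $1/s\le X^3/\tau\le X^{53k^2}$, we obtain $J\le116mk^2\log X$. A phase with only good cuts therefore makes at most $120mk^2\log X\le X^5$ cuts.

*Probability and cost.* As long as all cuts are good, at most $2X^7$ are made. By Lemma 2, a bad cut occurs with probability at most $8X^{-2}\le\zeta$. Each round uses $O(n)=O(k^2\log X)$ calls, which gives the stated count.

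*Output.* Lemma 1 with $\omega=8a/r$ gives $\|\hat\lambda-x\|\le r$ and $\operatorname{dist}(0,\bar g+\mathcal N_\Lambda(\hat\lambda))\le8a/r$. Every cut of the last phase was read within $2r$ of $x$, hence within $\delta$ of $\hat\lambda$. So $\bar g$ lies within $2a/r$ of $\partial_\delta\Phi(\hat\lambda)$. The total error is at most $10a/r=\varepsilon$. □

### A.5 Proof of the averaged-update theorem

Let $\bar\Phi(y)=\mathbb E\,\Phi(y+rq)$, with $q$ uniform on $\mathbb B$. Since $\Phi\in W^{1,1}(U)$, the function $\bar\Phi$ is $C^1$ wherever $y+r\mathbb B\subset U$, and $\nabla\bar\Phi(y)=\mathbb E\nabla\Phi(y+rq)$. In finite dimension, the mean of an integrable vector lies in every convex set that contains the vector almost surely. Hence $\nabla\bar\Phi(y)\in\partial_r\Phi(y)$.

*Step 1: bias.* We claim that

$$\big\|\mathbb E\,\Pi_{M\mathbb B}\big(d_\tau(y+rq)\big)-\nabla\bar\Phi(y)\big\|\le\varepsilon/40.\tag{6}$$

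In case (i), the projection is almost surely inactive. For a unit vector $u$, the integral of $\langle\nabla e_\tau,u\rangle$ over a chord parallel to $u$ is a difference of two numbers in $[0,b_\tau]$. So the left side of (6) is at most

$$\frac{b_\tau\operatorname{vol}(\mathbb B^{m-1})}{r\operatorname{vol}(\mathbb B^m)}\le\frac{\sqrt m\,b_\tau}r\le\frac\varepsilon{40}.$$

In case (ii), the projection is nonexpansive and fixes $\nabla\Phi$, so (6) follows from (3).

*Step 2: localization.* In both cases $b_\tau\le1/4$. A point that is not reset has $\Phi\le\Phi(\lambda^0)+1$, so all phase centers lie in $K$. A point that is reset has $\Phi>\Phi(\lambda^0)+1/2$. Since $|\bar\Phi-\Phi|\le1/4$, resetting never increases $\bar\Phi$.

*Step 3: descent.* Put $\Gamma=\max_{v\in C_x}\langle-\bar g,v\rangle\ge0$ and $\eta=r/(M\sqrt J)$. For $v\in C_x$, sum the inequalities

$$\|v_{j+1}-v\|^2\le\|v_j-v\|^2-2\eta\langle g_j,v_j-v\rangle+\eta^2M^2 .$$

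Choosing $v$ to attain $\Gamma$ gives

$$\frac1J\sum_j\langle g_j,v_j\rangle\le-\Gamma+\frac{rM}{\sqrt J}\le-\Gamma+\frac{\varepsilon r}{40}.$$

By (6) and integration over $s_j$,

$$\mathbb E\big[\bar\Phi(x+v_j)-\bar\Phi(x)\big]\le\mathbb E\langle g_j,v_j\rangle+\varepsilon r/40 .$$

Each phase thus lowers $\mathbb E\bar\Phi$ by at least $\mathbb E\Gamma-\varepsilon r/20$. Telescoping shows that the returned phase satisfies $\mathbb E\Gamma\le D/T+\varepsilon r/20\le3\varepsilon r/40$.

*Step 4: output.* Let $g^\circ=J^{-1}\sum_j\nabla\bar\Phi(x+s_jv_j)$, which lies in $\partial_{2r}\Phi(x)$. Orthogonality of martingale differences and (6) give

$$\mathbb E\|\bar g-g^\circ\|\le M/\sqrt J+\varepsilon/40\le\varepsilon/20 .$$

By Markov's inequality, both $\Gamma\le\varepsilon r/2$ and $\|\bar g-g^\circ\|\le\varepsilon/2$ hold with probability at least $1-\frac3{20}-\frac1{10}=\frac34$. On this event, Lemma 1 with $\omega=\varepsilon/2$ shows that the output is $(\delta,\varepsilon)$-stationary. The number of calls is at most $T(J+1)+1$. □

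## B SUPPLEMENTARY PROOFS FOR THE LOWER BOUNDS

The instances hide a descent direction. At small tilts, each answer reveals only one block of it. At large tilts, the finite-tilt bias masks it. The letters $n,k,s,Q$ are redefined in this appendix.

### B.1 Construction

Take $\Lambda=\mathbb R^m$, $\lambda^0=0$, $U=\{\|\lambda\|<4\}$ and $\mathcal W=[-5,5]$. Let

$$\mathcal L_{\rm val}=w+h(\lambda),\qquad h(\lambda)=\|\lambda\|^2/2 .$$

Let $n\le m$ be large enough that $s:=n^{-\beta/2}\le1/4$. Choose $n$ disjoint coordinate blocks of size $k=\lfloor m/n\rfloor$, and write $\lambda_{(i)}$ for block $i$ of $\lambda$. Let $u_i$ be supported on block $i$, with independent uniform entries $\pm k^{-1/2}$. Put

$$\bar u=n^{-1/2}\sum_iu_i,\qquad y_i=\langle u_i,\lambda\rangle,\qquad\ell(\lambda)=\langle\bar u,\lambda\rangle .$$

Since $nk\ge m/2$, Hoeffding's inequality gives, for each fixed $\lambda\in U$,

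$$\mathbb P(|\ell(\lambda)|\ge t)\le2e^{-t^2m/64}.\tag{7}$$

**An upper approximation of $\ell$ with few affine pieces.** Let $H=\lceil\sqrt n/s\rceil$ and $\mathcal C=(H^{-1}\mathbb Z\cap[-4,4])^n$. Define

$$f(\lambda)=\sqrt n\,\min_{c\in\mathcal C}\Big[\frac1n\sum_ic_i+\max_i(y_i-c_i)\Big].$$

A maximum dominates an average, so $f\ge\ell$. Rounding $y$ down to the grid gives $f\le\ell+s$. Also $f(0)=0$ and $f(\lambda+t\bar u)=f(\lambda)+t$.

Every affine piece of $f$ has the form $\sqrt n\,(y_i+j/(nH))$ with an integer $|j|\le8nH$. We call $(i,j)$ its *label*. There are at most $Q=n(16nH+1)\le m^{O_\theta(1)}$ labels, and $f$ is $\sqrt n$-Lipschitz.

**Two lower approximations of $\ell$.** Write $\operatorname{soft}_t(y)=\operatorname{sign}(y)(|y|-t)_+$. Put $\gamma=s/34$ and

$$t_i=\gamma\big(n^{-1/2}+n^{1/2}\|\lambda_{(i)}\|^2\big)\ge2\gamma\|\lambda_{(i)}\| .$$

Define

$$\underline f=n^{-1/2}\sum_i\big(\operatorname{soft}_{t_i}(y_i)-t_i\big),\qquad\underline\ell=\operatorname{soft}_s(\ell)-2s .$$

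Since $n^{-1/2}\sum_it_i\le17\gamma=s/2$, we have $\ell-s\le\underline f\le\ell$. The gradient of $\underline f$ has norm at most $1+16\gamma\le2$. Also $\ell-3s\le\underline\ell\le\ell-s$, and $\underline\ell$ is $1$-Lipschitz.

**The training losses.** There are two types:

$$\text{I:}\quad\mathcal L_{\rm tr}=\frac{(f-w)_+}{\sqrt n}+(\underline f-w)_+,\qquad\qquad\text{II:}\quad\mathcal L_{\rm tr}=\min\Big\{(\ell-w)_+,\frac s{\sqrt n}\Big\}+(\underline\ell-w)_+ .$$

The family in Theorem 4 consists of both types, for all admissible $n$ and all choices of signs.

### B.2 Verification of the assumptions

In both types $G=0$. In type I, $S(\lambda)=[f,5]$ and $\Phi=h+f$. In type II, $S(\lambda)=[\ell,5]$ and $\Phi=h+\ell$.

The training loss is $3$-Lipschitz in $\lambda$ and the validation loss is $4$-Lipschitz in $\lambda$, so $B=7$ is valid. Since $\Phi(0)=0$ and $\|\lambda\|^2/2-\|\lambda\|\le\Phi\le13$, we have $K\subset3\mathbb B$ and may take $D=14$.

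*Error bound.* Put $x=\operatorname{dist}(w,S(\lambda))\le10$. In both types,

$$\mathcal L_{\rm tr}\ge\max\{\min(x,s)/\sqrt n,\ x-3s\}.$$

If $x\ge6s$, then $x\le2\mathcal L_{\rm tr}$, so $x\le10^{1-\theta}(2\mathcal L_{\rm tr})^\theta\le10\mathcal L_{\rm tr}^\theta$. If $x<6s$, then $\min(x,s)\ge x/6$ and $n^{-1/2}=s^{1/\beta}\ge(x/6)^{1/\beta}$. In that case $\mathcal L_{\rm tr}\ge(x/6)^{1/\theta}$. Thus (1) holds with $\kappa=10$.

*Value gaps.* For $\tau\le1$, the function $w\mapsto w+\mathcal L_{\rm tr}/\tau$ is nonincreasing below the lower approximation and increasing on $S(\lambda)$. In between, it is affine in type I and concave in type II. Comparing the two endpoints gives

$$\text{I:}\quad\Delta_\tau=h+\alpha f+(1-\alpha)\underline f,\qquad\alpha=\min\{1,1/(\tau\sqrt n)\},\tag{8}$$

$$\text{II:}\quad\Delta_\tau=h+\min\{\ell,\ \underline\ell+s/(\tau\sqrt n)\}.\tag{9}$$

The oracle differentiates an active piece of each term, using a fixed tie rule. Gradients of the active pieces of a continuous piecewise polynomial function form a conservative field, and such fields add. So these are valid ghost calls.

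*Oscillation number.* Along a segment, $f$ has at most $Q^2$ breakpoints and $\underline f$ has at most $4n$. The functions in (9) have $O(1)$ breakpoints. Between breakpoints, all functions in Definition 2 are polynomials of degree at most two. Hence $N=O(Q^2)\le m^{O_\theta(1)}$.

*Stationary points.* In both types, $\langle\nabla\Phi(z),\bar u\rangle=1+\ell(z)$. Every element of $\partial_\delta\Phi(\lambda)$ therefore has inner product at least $1+\ell(\lambda)-\delta$ with the unit vector $\bar u$. For $\delta,\varepsilon\le1/4$, a stationary output must satisfy

$$\ell(\hat\lambda)\le-1/2.\tag{10}$$

By averaging over an algorithm's randomness, it suffices to bound the probability of (10) for deterministic algorithms and random signs.

### B.3 Proof of the single-tilt bound

Take $n=\lfloor(m/(200\log m))^{\min\{1,1/\beta\}}\rfloor$, so that $s^2\ge200\log m/m$.

*Case $\tau\le n^{-1/2}$.* Use type I. By (8), $\Delta_\tau=h+f$. Given the query, the answer is determined by a label $(i,j)$ and the vector $u_i$. The algorithm therefore has at most $(Q2^k)^T$ possible outputs. By (7) and (10), its success probability is at most

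$$2\,(Q2^k)^Te^{-m/256}.$$

For this to reach $1/2$, we need $T\ge c_\theta\,m/(k+\log m)\ge c'_\theta\, n$.

*Case $\tau>n^{-1/2}$.* Use type II. The second entry attains the minimum in (9). Wherever $|\ell|<s$, we thus have $\Delta_\tau=h-2s+s/(\tau\sqrt n)$, which does not depend on the signs.

Suppose $T\le m$, and run the algorithm on these reference answers. Its queries and its output are then fixed points. By (7), they all satisfy $|\ell|<s$ with probability at least $1-2(m+1)m^{-3}>1/2$. On that event the true run coincides with the reference run, and (10) fails. So $T>m$ is necessary.

Since $1/\beta=(1-\theta)/\theta$, the two cases prove Theorem 4(i). □

### B.4 Proof of the adaptive-tilt bound

Use type I with $n=\lfloor(m/(C\log m))^{1-\theta}\rfloor$, where $C$ depends only on $\theta$. Call block $i$ *exposed* at $\lambda$ if $|y_i|\ge t_i$. For fixed $\lambda$, Hoeffding's inequality bounds the probability of exposure by

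$$\pi:=2e^{-2\gamma^2k}\le2\exp\Big(-\frac{m}{1156\,n^{1+\beta}}\Big)\le2m^{-C/1156}.$$

Choose $C$ so that $Qn^2\pi\le1/5$.

Strengthen the oracle as follows. At each query it reports the label $(i,j)$ of the chosen piece of $f$. It also discloses $u_i$ and the vectors of all exposed blocks. An unexposed block $l$ contributes only the known function $-t_l/\sqrt n$ to $\underline f$ near the query. By (8), this information determines the ghost call for every tilt.

Treat the output as one more query, and suppose $T':=T+1\le n/512$. The *pattern* of a run consists of its $T'$ labels and a set $\mathcal H$. This set contains the pairs (query, block) at which a block is exposed without having been disclosed at an earlier query.

Fix a pattern. It specifies which blocks have been disclosed before each query. Simulate the algorithm according to this pattern, extending it arbitrarily to inconsistent transcripts. Each simulated query is then a function of the previously disclosed vectors. The blocks that $\mathcal H$ lists for that query are independent of those vectors and of one another. Conditioning query by query shows that the pattern occurs with probability at most $\pi^{|\mathcal H|}$.

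There are at most $Q^{T'}n^{2R}$ patterns with $|\mathcal H|=R$. Hence

$$\mathbb P(|\mathcal H|\ge T')\le\sum_{R\ge T'}(Qn^2\pi)^R\le\tfrac14 .$$

Outside this event, at most $2T'$ blocks are ever disclosed, and every other block is unexposed at the output. The Cauchy–Schwarz inequality then gives

$$|\ell(\hat\lambda)|\le4\sqrt{2T'/n}+n^{-1/2}\sum_it_i\le\tfrac14+\tfrac s2<\tfrac12 .$$

So (10) fails with probability at least $3/4$. A successful algorithm must have $T+1>n/512$, which proves Theorem 4(ii). □
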